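# Inner Point Objective Improvement Has Polynomial Smoothed Complexity for Every Uniform Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective improvement solves a discounted payoff game by lowering a sum of offsets over a fixed polyhedron, without distinguishing between the players. We turn it into an inner point method that follows a piecewise linear path defined by random offset factors. Consider any game graph with $n$ vertices, $m$ edges and a uniform discount factor. If the weights are independent, lie in $[-1,1]$ and have densities at most $\varphi\ge1$, the method solves the game exactly with an expected $O(m^3n\varphi^2)$ edge switches. For arbitrary weights in $[-1,1]$, it approximates the normalised values within $\varepsilon$ with an expected $O(m^3n/\varepsilon^2)$ switches. Neither bound depends on the discount factor. The main step is a polynomial bound on the expected number of breakpoints of a smoothed parametric game. Non-uniform discount factors cost a factor $\kappa^2$, where $\kappa$ is the largest ratio between two discount rates. For this method, a polynomial dependence on $\varphi$ and on $\kappa$ is unavoidable, and the worst case is exponential.

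## 1 Introduction

In a discounted payoff game, a maximiser and a minimiser push a token through a weighted graph and compete over the discounted sum of the weights it passes. Mean-payoff games, and through them parity games, reduce to these games [19]. The reductions produce discount factors $\lambda$ very close to $1$. Bounds that are polynomial in the horizon $1/(1-\lambda)$, such as those for strategy improvement [12], are weak in this range.

Dell'Erba, Dumas and Schewe [8, 9] proposed *objective improvement* as an alternative to value iteration and strategy improvement. Every edge contributes one inequation, and these inequations never change. A joint strategy of the two players selects one inequation per vertex, and the sum of the selected offsets is driven to zero. To avoid stalling, they add noise to the weights and multiply the offsets by random factors. They close with two questions. Can better strategies be selected so that few updates are needed, in a worst-case, average or smoothed sense? And can the whole approach be made an inner point method?

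Tractability itself has since been settled by other means. Building on a recursive price search due to OpenAI, Lu, Xiao and Fang [16] solve uniformly discounted games with polynomially many operations. The known exponents are large: Comin [6] derives $O(m+n^{58.70})$ operations for mean-payoff games. These results do not tell us how simple path-following methods behave. For inner point methods, Hansen and Ibsen-Jensen [11] showed that the standard analyses for linear complementarity problems give bounds that grow polynomially with the horizon. Complementary pivoting methods are exponential in the worst case [10].

Smoothed analysis [18] of these games was initiated by Boros et al. [4], whose argument counts the *breakpoints* of the value as one weight varies. The argument works for one player, but the claim for two players was retracted. Loff and Skomra [14] showed that two-player games can have exponentially many breakpoints, and left open whether the number is polynomial when the remaining weights are random. They bypassed this question with a condition number at the optimal solution, and obtained a smoothed polynomial policy iteration for ergodic graphs. Smoothed polynomial algorithms are now known for all graphs [1, 15]. A path-following method, however, has to pass through every breakpoint on its path, so it needs the count itself.

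Our key contribution is this count. For a uniform discount factor and independent weights in $[-1,1]$ with densities at most $\varphi\ge1$, varying one weight over $[-1,1]$ produces an expected $O(m^2n\varphi^2)$ breakpoints, on every graph and for every $\lambda$ (Theorem 2). The same bound holds for mean-payoff games (Corollary 1), which answers the question of Loff and Skomra in expectation. A polynomial bound also holds along bounded segments in any fixed direction (Theorem 3).

We use the count to answer both questions of [8] in the smoothed model. Their random offset factors define a central path through the interior of the constraint polyhedron. Following it is a symmetric algorithm in which each step switches one edge and costs $O(m)$ arithmetic operations. For a uniform discount factor, we prove the following (Theorem 4).

- For weights drawn as above, the algorithm finds the exact valuation and co-optimal strategies after an expected $O(m^3n\varphi^2)$ switches.
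- For arbitrary weights in $[-1,1]$, the randomness of the offset factors alone suffices to approximate $(1-\lambda)$ times the valuation within $\varepsilon$, after an expected $O(m^3n/\varepsilon^2)$ switches.

For edge-dependent discount factors, the bounds are multiplied by $\kappa^2$, where $\kappa=\max_e(1-\lambda_e)/\min_e(1-\lambda_e)$. We do not obtain a worst-case polynomial method: Theorem 5 shows that the number of pieces of the path can grow polynomially with $\varphi$ and with $\kappa$.

**Organisation of the Paper.** Section 2 fixes the notation, and Section 3 explains the method on a small game. Section 4 defines the algorithm and proves it correct. Section 5 counts its switches, and Section 6 discusses what remains open.

## 2 Preliminaries

A *discounted payoff game* (DPG) $\mathcal G=(V_{\min},V_{\max},E,w,\lambda)$ consists of a directed graph without sinks, a partition of its vertex set $V$ between the two players, weights $w_e\in\mathbb R$, and discount factors $\lambda_e\in[0,1)$. The owner of the current vertex chooses the next edge, and a play $e_0e_1\ldots$ has outcome $\sum_i w_{e_i}\prod_{j<i}\lambda_{e_j}$. We write $n=|V|$, $m=|E|$, and

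$$\delta=\min_e(1-\lambda_e),\qquad \kappa=\max_e(1-\lambda_e)/\delta .$$

Thus $\kappa=1$ for a uniform discount factor. Our upper bounds use only $\delta\le1-\lambda_e\le\kappa\delta$, so we keep $\delta$ and $\kappa$ unchanged when we delete edges.

We will vary the weights while the rest of the game stays fixed. For $y\in\mathbb R^E$, let $\mathsf{val}_y\in\mathbb R^V$ be the valuation of the game with weights $y$. A *joint strategy* $\sigma$ is a set containing one outgoing edge of every vertex. We write $\mathsf{val}^\sigma_y(v)$ for the outcome of its play from $v$, and $\sigma[e]$ for the result of *switching* the source of $e$ to $e$. A joint strategy is *co-optimal* if it is optimal for both players from every vertex.

Let $s_e=1$ if the edge $e=(v,v')$ leaves a maximiser vertex, and $s_e=-1$ otherwise. The *offset* of $e$ at $x\in\mathbb R^V$ is

$$\mathsf{offset}_y(x,e)=s_e\big(x(v)-y_e-\lambda_e\,x(v')\big).$$

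The edge is *sharp* if its offset is $0$. We use two standard consequences of positional determinacy (see [8, 19]).

**(F1)** $\mathsf{val}_y$ is the only vector at which all offsets are non-negative and every vertex has a sharp outgoing edge. A joint strategy is co-optimal if, and only if, all its edges are sharp at $\mathsf{val}_y$.

**(F2)** $\mathsf{val}_y(v)$ is a maximum of minima of the linear forms $y\mapsto\mathsf{val}_y^\sigma(v)$. The coefficients of each form are non-negative, and their sum lies between $1/(\kappa\delta)$ and $1/\delta$. Hence $\mathsf{val}_y(v)$ is continuous, piecewise linear and non-decreasing in $y$, and $|\mathsf{val}_y(v)|\le\|y\|_\infty/\delta$.

Define the linear forms

$$r_{\sigma,e}(y)=\mathsf{offset}_y(\mathsf{val}_y^\sigma,e).$$

They vanish for $e\in\sigma$. For $e\notin\sigma$, the form $r_{\sigma,e}$ involves only the weights of $\sigma$ and the weight $y_e$, whose coefficient is $-s_e$. By (F1), $\sigma$ is co-optimal for $y$ exactly when $r_{\sigma,e}(y)\ge0$ for all $e$.

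A *tie* is a weight vector with more than one co-optimal joint strategy. The set $\Sigma$ of ties is a finite union of polyhedral cones, each contained in a hyperplane $r_{\sigma,e}=0$ with $e\notin\sigma$. In particular, $\Sigma$ is closed and has measure zero. Outside $\Sigma$, the co-optimal strategy is locally constant. Every breakpoint of the valuation along a line is therefore a tie.

Objective improvement [8] works on the polyhedron

$$H=\{x\in\mathbb R^V\mid \mathsf{offset}_w(x,e)\ge0\text{ for all }e\in E\}.$$

Given positive *offset factors* $\alpha_e$, it uses the objective functions $f_\sigma(x)=\sum_{e\in\sigma}\alpha_e\,\mathsf{offset}_w(x,e)$. A joint strategy $\sigma'$ is *better* than $\sigma$ if $\min_H f_{\sigma'}<\min_H f_\sigma$.

We call a family of random weights *$(B,\varphi)$-smooth* if they are independent, lie in $[-B,B]$, and have densities at most $\varphi$. This forces $B\varphi\ge\frac12$. We count exact arithmetic operations and comparisons on real numbers.

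## 3 Outline and Motivating Example

Take the two-vertex game from [8] with a uniform discount factor $\lambda>0$. The minimiser vertex $a$ has a self-loop of weight $1$. The maximiser vertex $b$ has a self-loop and an edge to $a$, both of weight $0$. Let all offset factors be $1$.

For a *level* $\mu>0$, we look for the point at which the smallest offset of each vertex equals $\mu$. It is given by

$$x(a)=\frac{1-\mu}{1-\lambda},\qquad x(b)=\max\Big\{\frac{\mu}{1-\lambda},\ \mu+\lambda x(a)\Big\}.$$

This point lies in the interior of $H$. For $\mu>\frac12$, the smallest offset of $b$ belongs to its self-loop. As $\mu$ falls, the point moves in a straight line towards the valuation of the joint strategy that uses both self-loops. At $\mu=\frac12$, the edge from $b$ to $a$ catches up, and we switch to it. The point then moves straight to the valuation of the game. The objective equals $2\mu$ throughout.

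The example also shows what makes the switches hard to count. For $\mu\ge\frac12$, we have $x(a)-x(b)=(1-2\mu)/(1-\lambda)$. When $\lambda$ is close to $1$, a tiny change of level sweeps this difference across a long range. Other vertices that depend on $a$ and $b$ may switch many times during such a sweep.

Our analysis shows that high speed is compensated by low probability. Changing the weights on a cycle changes the value of that cycle by a large amount. Random weights therefore spread this value over a long range, and it is rarely close enough to another value to cause a switch.

### 3.1 Comparison to objective improvement on corners

Table 1 compares our method with the original one.

| | **Corner method [8]** | **Inner point method** |
|---|---|---|
| **players** | treated alike | treated alike |
| **constraints** | $H$, fixed | $H$, fixed |
| **objective** | $f_\sigma$ | $f_\sigma$ |
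| **points visited** | corners of $H$ | interior of $H$, until the solution |
| **step** | solve a linear program | one ratio test |
| **update** | local or non-local improvement | one switch between equal biased offsets |

*Table 1: The two forms of objective improvement.*

As a pivoting scheme, the method is a homotopy in the style of Lemke [13], and its initialisation is in the style of Cottle and Dantzig [7]. Fearnley, Jurdziński and Savani [10] described both schemes for discounted games. The main novelty here is the analysis.

## 4 Inner Point Objective Improvement

We draw the offset factors $\alpha_e$ uniformly from $[1,2]$, independently of each other and of the weights, and put

$$p_e=s_e/\alpha_e .$$

The variable $1/\alpha_e$ has density $1/d^2$ at $d\in[\frac12,1]$, so $p$ is $(1,4)$-smooth. The *central path* is

$$x_\mu=\mathsf{val}_{w+\mu p}\qquad(\mu\ge0).$$

It is continuous and piecewise linear, and it ends in $x_0=\mathsf{val}_w$. Since $\mathsf{offset}_w(x,e)=\mathsf{offset}_{w+\mu p}(x,e)+\mu/\alpha_e$, fact (F1) gives the following.

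**Observation 1.** *At $x_\mu$, the smallest biased offset $\alpha_e\,\mathsf{offset}_w(x_\mu,e)$ of every vertex equals $\mu$. Thus $x_\mu$ is in the interior of $H$ for $\mu>0$, and $\min_\sigma f_\sigma(x_\mu)=n\mu$. The minimum is attained precisely by the strategies that are co-optimal for $w+\mu p$.*

Algorithm 1 follows this path from large $\mu$ down to $0$.

> **Algorithm 1: Inner Point Objective Improvement**
>
> **input:** a DPG $\mathcal G$ with weights $w$
> **output:** a co-optimal joint strategy and the valuation of $\mathcal G$
>
> 1. draw the offset factors and form $p$
> 2. $\sigma\leftarrow\mathsf{ChooseInitialStrategies}(p)$
> 3. **while** some edge $e$ has $r_{\sigma,e}(w)<0$ **do**
> 4. $\quad$ among these edges, choose $e$ with maximal $\mu=-r_{\sigma,e}(w)/r_{\sigma,e}(p)$
> 5. $\quad$ move to $x_\mu=\mathsf{val}^\sigma_w+\mu\,\mathsf{val}^\sigma_p$
> 6. $\quad\sigma\leftarrow\sigma[e]$
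> 7. **return** $\sigma$ and $\mathsf{val}^\sigma_w$

Both the loop and Line 2 track co-optimal strategies along a line $y(t)=y+tu$ of weight vectors. We call the line *generic* if, for every $\sigma$, none of the affine functions $t\mapsto r_{\sigma,e}(y(t))$ with $e\notin\sigma$ is identically zero, and no two of them share a root.

**Lemma 1.** *Fix $u$. If the coordinates of $y$ are independent and have densities, then the line $y+tu$ is almost surely generic. If $u$ is the unit vector of an edge $j$, this remains true when $y_j$ is fixed.*

*Proof.* Fix $\sigma$. For $e\notin\sigma$, the weight $y_e$ occurs in $r_{\sigma,e}$ and in no other form $r_{\sigma,e'}$. If $y_e$ is random, the function of $e$ is thus almost surely non-zero at $t=0$. If $e$ is the exceptional edge $j$, its function has slope $\pm1$.

Of two distinct edges $e,e'\notin\sigma$, at least one, say $e$, has a random weight. Condition on all other weights. The function of $e'$ almost surely has at most one root, and only one value of $y_e$ makes the function of $e$ vanish there. ∎

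**Lemma 2.** *On a generic line, let $\sigma$ be co-optimal immediately before $t$, and let $r_{\sigma,e}(y(t))=0$ for some $e\notin\sigma$. Then $y(t)$ is a tie, and $\sigma[e]$ is co-optimal at $t$ and immediately after $t$.*

*Proof.* The parameters for which a given strategy is co-optimal form a closed interval, so $\sigma$ is co-optimal at $t$. By genericity and (F1), the co-optimal strategies at $t$ are exactly $\sigma$ and $\sigma[e]$. As there are finitely many strategies, one of them is co-optimal on an interval $[t,t']$ with $t'>t$. This is not $\sigma$, because $r_{\sigma,e}$ changes sign at $t$. ∎

To *follow* a generic line, we repeatedly advance to the next such root and switch. This takes one switch per tie. Every vertex has a single successor under $\sigma$, so $\mathsf{val}^\sigma_y$ and $\mathsf{val}^\sigma_u$ can be computed with $O(n)$ operations, first on the cycles and then backwards from them. Finding the next root therefore takes $O(m)$ operations.

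**Initial strategies.** The procedure $\mathsf{ChooseInitialStrategies}$ computes the co-optimal strategy for the weights $p$. It does not read $w$. It starts with the subgame formed by a fixed joint strategy, and inserts the remaining edges in a fixed order. To insert $j$, it first gives $j$ a weight for which the offset of $j$ is positive, so that the current strategy stays co-optimal. It then follows the line on which this weight moves to $p_j$. By Lemma 1, all these lines are almost surely generic.

**Theorem 1.** *For every DPG, Algorithm 1 almost surely traverses the central path and returns a co-optimal joint strategy and the valuation. Its loop makes one switch for each $\mu>0$ with $w+\mu p\in\Sigma$. A run with $N$ switches, including those of Line 2, takes $O(m(N+m))$ operations.*

*Proof.* Almost surely, $p\notin\Sigma$ and the line $p+tw$ is generic. For $t=1/\mu$, the vectors $p+tw$ and $w+\mu p$ are positive multiples of each other, so they have the same co-optimal strategies. The strategy from Line 2 is co-optimal for all small $t\ge0$.

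Suppose that $\sigma$ is co-optimal immediately after the current parameter. The function $r_{\sigma,e}(p)+t\,r_{\sigma,e}(w)$ can later become negative only if $r_{\sigma,e}(w)<0$. In that case $r_{\sigma,e}(p)>0$, and its root is the reciprocal of the ratio in Line 4. Hence Line 4 finds the next root, and Lemma 2 applies.

A generic line contains finitely many ties, so the loop ends. At that point $r_{\sigma,e}(w)\ge0$ for all $e$. Thus $\sigma$ is co-optimal for $w$, and also for all remaining levels. Each switch and each insertion costs $O(m)$ operations. ∎

## 5 Counting the Switches

We bound the number of ties on the central path in four steps.

1. When the value of a single absorbing vertex varies, the expected number of ties is polynomial (Section 5.1).
2. Varying the weight of any single edge reduces to this case (Section 5.2).
3. The bounds for the coordinate directions control the surface area of $\Sigma$, and hence the number of ties in any fixed direction (Section 5.3).
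4. The offset factors supply the randomness at high levels, and the weights supply it at low levels (Section 5.4).

Section 5.5 shows that the dependence on $\varphi$ and $\kappa$ cannot be removed. Throughout, we abbreviate $\psi=\kappa B\varphi\ge\frac12$ and $R=B/\delta$.

### 5.1 Varying an Absorbing Vertex

In this subsection, the game has a vertex $z$ whose only outgoing edge is a self-loop with discount factor $1-\delta$ and weight $\delta X$. Here $X\in[-R,R]$ is a parameter, and it is the value of $z$. All other weights are $(B,\varphi)$-smooth. By (F2), all values lie in $[-R,R]$.

The first lemma says that the value of a vertex is widely spread whenever optimal play avoids $z$.

**Lemma 3.** *Fix $X$, a vertex $v$ and an interval $J$. Let $A$ be the event that the co-optimal strategy is unique, its play from $v$ never reaches $z$, and $\mathsf{val}_y(v)\in J$. Then $\Pr[A]\le m\varphi\kappa\delta\,|J|$.*

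*Proof.* Write $h(y)=\mathsf{val}_y(v)$. Fix all weights except one random weight $y_e$. Then $h$ is a continuous, non-decreasing, piecewise linear function of $y_e$, so the integral of $\partial_eh\cdot\mathbf 1[h\in J]$ over $y_e$ is at most $|J|$. Therefore

$$\mathbb E\big[\partial_eh\cdot\mathbf 1[h\in J]\big]\le\varphi|J| .$$

On $A$, the function $h$ locally agrees with the outcome of a play that uses only edges with random weights. By (F2), the partial derivatives for these edges then sum to at least $1/(\kappa\delta)$. Outside $A$, they are non-negative wherever they exist. Summing over the random edges gives $\Pr[A]/(\kappa\delta)\le m\varphi|J|$. ∎

Next, we compare the weight of an edge with a threshold that does not depend on it. This device comes from the isolation lemma [17] and its uses in smoothed analysis [2, 4, 14]. Here the threshold moves with $X$, and we bound the expected distance that it travels within $[-B,B]$.

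**Lemma 4.** *The expected number of $X\in[-R,R]$ that give a tie is at most $20(m-1)mn\psi^2$.*

*Proof.* At a tie, some vertex $v\ne z$ has two sharp outgoing edges. Fix an edge $e=(v,v')$ whose source has another outgoing edge. We count the parameters at which both $e$ and another edge of $v$ are sharp.

Let $x_X$ be the valuation of the game without $e$, and put

$$\theta(X)=x_X(v)-\lambda_e\,x_X(v').$$

This function is continuous, piecewise linear and independent of $y_e$. At each parameter that we count, (F1) shows that $x_X$ is also the valuation of the game with $e$. Hence $\theta(X)=y_e$.

Condition on all weights except $y_e$. A constant piece of $\theta$ almost surely misses $y_e$. Any other piece contains at most one solution, and it does so with probability at most $\varphi$ times the length of its image within $[-B,B]$. The expected number of solutions is thus at most

$$\varphi\int_{-R}^{R}\mathbb E\Big[\,|\theta'(X)|\cdot\mathbf 1\big[|\theta(X)|\le B\big]\Big]\,dX. \tag{1}$$

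For almost every $X$, the game without $e$ almost surely has a unique co-optimal strategy. Consider its plays from $v$ and from $v'$. If a play avoids $z$, its outcome has derivative $0$ in $X$. Otherwise, it reaches $z$ after $k\le n-1$ edges, and the derivative is the product of their discount factors. This product lies in $[0,1]$ and is at least $1-k\kappa\delta$. We distinguish three cases.

*Neither play reaches $z$.* Then $\theta'(X)=0$.

*Both plays reach $z$.* Then the derivatives of $x_X(v)$ and of $\lambda_ex_X(v')$ both lie in $[1-n\kappa\delta,1]$. Hence $|\theta'(X)|\le n\kappa\delta$.

*Exactly one play reaches $z$.* Then $|\theta'(X)|\le1$. Along a sharp edge, the value changes by at most $B+\kappa\delta R\le2\kappa B$. The vertex whose play reaches $z$ therefore has a value within $2(n-1)\kappa B$ of $X$. If $|\theta(X)|\le B$, we also have $|x_X(v)-x_X(v')|\le B+\kappa\delta R\le2\kappa B$. So the vertex whose play avoids $z$ has its value in

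$$J=[X-2n\kappa B,\ X+2n\kappa B].$$

Apply Lemma 3 to $v$ and to $v'$ in the game without $e$. It shows that this case occurs together with $|\theta(X)|\le B$ with probability at most $2\cdot m\varphi\kappa\delta\cdot4n\kappa B=8mn\kappa\delta\psi$.

The expectation in (1) is consequently at most $n\kappa\delta(1+8m\psi)$. The factor $\delta$ cancels against the length $2B/\delta$ of the range of integration, and (1) is at most

$$2n\psi(1+8m\psi)\le20mn\psi^2 ,$$

where we used $\psi\ge\frac12$. There are at most $m-1$ choices for $e$. ∎

### 5.2 Varying One Weight

We return to arbitrary game graphs.

**Theorem 2.** *Let $j=(z,z')$ be an edge of a DPG whose other weights are $(B,\varphi)$-smooth. The expected number of $y_j\in\mathbb R$ with $y\in\Sigma$ and $|\mathsf{val}_y(z)|\le B/\delta$ is at most*

$$20\,m^2n\,\kappa^2B^2\varphi^2 .$$

*In particular, this bounds the expected number of ties, and of breakpoints of the valuation, with $y_j\in[-B,B]$.*

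*Proof.* First consider the ties at which an edge of $z$ other than $j$ is sharp. By (F1), the valuation is then that of the game without $j$. This smaller game almost surely has a unique co-optimal strategy. So $j$ must be sharp as well, which determines $y_j$. Almost surely, there is at most one tie of this kind.

At every other tie, $j$ is the only sharp edge of $z$, and some other vertex has two sharp edges. Put $X=\mathsf{val}_y(z)\in[-R,R]$, and replace all edges leaving $z$ by the self-loop of Section 5.1. By (F1), the new game has the same valuation, so it has a tie at $X$. Moreover, $X$ determines this valuation, and hence also $y_j=X-\lambda_j\mathsf{val}_y(z')$. Distinct ties of this kind thus give distinct parameters $X$.

The new game has at most $m$ edges. By Lemma 4, the expected total is at most $1+20(m-1)mn\psi^2\le20m^2n\psi^2$. The last claim follows from (F2). ∎

For a uniform discount factor, this bound does not involve $\lambda$, so it survives the limit $\lambda\to1$.

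**Corollary 1.** *In a mean-payoff game on any graph, let one weight range over $(-B,B)$, and let the others be $(B,\varphi)$-smooth. The vector of values has at most $20m^2nB^2\varphi^2$ breakpoints in expectation.*

*Proof.* Fix the random weights. The mean-payoff values are piecewise linear in the free weight, and they are the pointwise limit of $(1-\lambda)\mathsf{val}_y$ as a uniform discount factor $\lambda$ tends to $1$ [19]. Choose disjoint intervals around their breakpoints. A pointwise limit of affine functions is affine. So, for all $\lambda$ close enough to $1$, the discounted valuation is affine on none of these intervals, and each of them contains a tie. Theorem 2 and Fatou's lemma, along a sequence $\lambda\to1$, give the claim. ∎

### 5.3 Varying All Weights

Partition $\Sigma$ into finitely many relatively open polyhedral cones. On those of dimension $m-1$, let $\nu$ be a unit normal and $dA$ the surface measure. We always choose versions of densities that satisfy their bounds everywhere and vanish outside the stated ranges.

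**Lemma 5.** *If $g$ is the joint density of $(B,\varphi)$-smooth weights, then*

$$\int_\Sigma g\,\|\nu\|_1\,dA\ \le\ 20\,m^3n\,\kappa^2B^2\varphi^3 .$$

*Proof.* Write $g(y)=\prod_eg_e(y_e)$ and fix an edge $j$. The projection that forgets $y_j$ has Jacobian $|\nu_j|$ on each cone, and it is injective there if $\nu_j\neq0$. Using $g_j\le\varphi$, we obtain

$$\int_\Sigma g\,|\nu_j|\,dA\le\varphi\int\#\{y_j\in[-B,B]\mid y\in\Sigma\}\prod_{e\ne j}g_e(y_e)\,dy_e .$$

By Theorem 2, the right side is at most $20m^2n\kappa^2B^2\varphi^3$. Now sum over $j$. ∎

Let $y$ have density $g$, let $u$ be fixed, and let $g_t(q)=g(q-tu)$ be the density of $y+tu$. For every interval $I$,

$$\mathbb E\,\#\{t\in I\mid y+tu\in\Sigma\}=\int_I\int_\Sigma g_t\,|\nu\cdot u|\,dA\,dt. \tag{2}$$

Indeed, the line almost surely misses the cones that have dimension below $m-1$ or are parallel to $u$. It meets each remaining cone $C$ at most once. The map $(q,t)\mapsto q-tu$ is injective on $C\times I$ and has Jacobian $|\nu\cdot u|$. Integrating $g$ over its image gives the probability of meeting $C$ at a time in $I$, and summing over $C$ gives (2).

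Since $|\nu\cdot u|\le\|\nu\|_1\|u\|_\infty$, Lemma 5 and (2) prove the following.

**Theorem 3.** *Let $u\in\mathbb R^E$ be fixed, and let both $y$ and $y+u$ be $(B,\varphi)$-smooth. The expected number of $t\in[0,1]$ for which $y+tu$ is a tie is at most $20\,m^3n\,\kappa^2B^2\varphi^3\|u\|_\infty$.*

### 5.4 The Length of the Central Path

We can now prove our main result. All counts include the switches made by $\mathsf{ChooseInitialStrategies}$.

**Theorem 4.** *Run Algorithm 1 on a DPG with $n$ vertices and $m$ edges.*

*(a) Let $w\in[-1,1]^E$ be arbitrary and $0<\varepsilon\le1$. After an expected $O(m^3n\kappa^2/\varepsilon^2)$ switches, the algorithm reaches level $\varepsilon$. There, $\|x_\varepsilon-\mathsf{val}_w\|_\infty\le\varepsilon/\delta$, and the current strategy of each player guarantees the value of every vertex up to $2\varepsilon/\delta$.*

*(b) Let $w$ be $(1,\varphi)$-smooth with $\varphi\ge1$. The algorithm returns the exact valuation and co-optimal strategies after an expected $O(m^3n\kappa^2\varphi^2)$ switches and $O(m^4n\kappa^2\varphi^2)$ operations.*

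*The hidden constants are absolute. For a uniform discount factor, $\kappa=1$, and the bounds on switches and operations are independent of $\lambda$.*

*Proof.* We start with the initialisation. While an edge $j$ is inserted, the value of its source moves monotonically by (F2). It starts at its value in the subgame without $j$, and ends at its value in the subgame where $j$ has weight $p_j$. Both values lie in $[-1/\delta,1/\delta]$. The subgames are chosen independently of $p$, so Theorem 2 applies with $B=1$ and $\varphi=4$. All insertions together take at most $320m^3n\kappa^2$ switches in expectation.

(a) The switches at levels $\mu\ge\varepsilon$ correspond to the ties $p+tw$ with $0<t\le1/\varepsilon$. For fixed $w$, the vector $p+tw$ is $(1+t,4)$-smooth.

Let $q\in\Sigma$ be a point where its density $g_t$ is positive. Then $\|q-tw\|_\infty\le1$. As $\Sigma$ consists of cones, we have $\nu\cdot q=0$, and hence $t\,|\nu\cdot w|\le\|\nu\|_1$. Together with $\|w\|_\infty\le1$, this gives

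$$|\nu\cdot w|\le\min\{1,1/t\}\,\|\nu\|_1 .$$

By (2) and Lemma 5, the expected number of these ties is at most

$$20\cdot4^3\,m^3n\kappa^2\int_0^{1/\varepsilon}(1+t)^2\min\{1,1/t\}\,dt\ \le\ 5120\,m^3n\kappa^2/\varepsilon^2 .$$

Here we bounded the integrand by $4$ for $t\le1$ and by $4t$ for $t\ge1$.

Passing from $w$ to $w+\varepsilon p$ changes the outcome of every play by at most $\varepsilon/\delta$. This gives both approximation guarantees.

(b) Condition on $w$ and use (a) with $\varepsilon=1/\varphi$. The levels $\mu\ge1/\varphi$ contribute at most $5120m^3n\kappa^2\varphi^2$ switches in expectation.

For the remaining levels, condition on $p$ instead. Theorem 3, with $y=w$, $u=p/\varphi$ and $B=2$, bounds their expected contribution by $80m^3n\kappa^2\varphi^2$.

The expected total is at most $5520m^3n\kappa^2\varphi^2$, and Theorem 1 gives the number of operations. ∎

The bounded range of the weights is not essential.

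**Corollary 2.** *Let $w$ arise from any vector in $[-1,1]^E$ by adding independent centred Gaussian noise with standard deviation $\rho>0$. Then Algorithm 1 makes an expected $O\big(m^4n\kappa^2(m+\rho^{-2})\big)$ switches.*

*Proof.* The noise on $e$ can be generated by drawing the length $\ell_e$ of a three-dimensional centred Gaussian vector with covariance $\rho^2I$, and then a uniform number from $[-\ell_e,\ell_e]$. These lengths satisfy $\mathbb E\,\ell_e^2=3\rho^2$ and $\mathbb E\,\ell_e^{-2}=\rho^{-2}$.

Condition on the lengths, and divide $w$ by $1+\max_e\ell_e$. This does not change the sequence of switches. Theorem 4(b) then applies with $\varphi=(1+\max_e\ell_e)/\min_e\ell_e$. Finally,

$$\mathbb E\,\varphi^2\le2\sum_e\mathbb E\,\ell_e^{-2}+2\sum_{e,e'}\mathbb E\big[\ell_{e'}^2/\ell_e^2\big]\le2m\rho^{-2}+6m^2 .\qquad∎$$

The central path also provides a rule for choosing better strategies in the original algorithm of [8], run with the same offset factors. If the current linear program has optimum $\beta>0$, continue along the path to level $\mu=\beta/(2n)$ and take the strategy $\sigma'$ found there. By Observation 1, $\min_Hf_{\sigma'}\le f_{\sigma'}(x_\mu)=\beta/2$. So $\sigma'$ is better, no strategy is chosen twice, and the path is traversed at most once.

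**Corollary 3.** *With this rule, and under the assumptions of Theorem 4(b), the objective improvement algorithm of [8] solves an expected $O(m^3n\kappa^2\varphi^2)$ linear programs. All its choices of better strategies together take an expected $O(m^4n\kappa^2\varphi^2)$ operations.*

### 5.5 Games with Long Central Paths

We finally show that neither $\varphi$ nor $\kappa$ can be replaced by a subpolynomial function of itself in Theorem 4(b). The construction repeatedly folds an interval. Related recursions underlie the exponential examples in [3, 14].

**Theorem 5.** *For every $k\ge1$, there are two random DPGs with $2k+2$ vertices, $4k+2$ edges and $(1,\varphi)$-smooth weights, where*

1. *$\kappa=1$ and $\varphi=100k2^k$ in the first, and*
2. *$\varphi=10$ and $\kappa\le2000\cdot4^k$ in the second,*

*on which Algorithm 1 almost surely visits at least $2^k$ joint strategies.*

*Proof.* Both games have maximiser vertices $a_0,\dots,a_k$ and minimiser vertices $b_0,\dots,b_k$. The vertices $a_0$ and $b_0$ have only self-loops. For $i<k$, both $a_{i+1}$ and $b_{i+1}$ have edges to $a_i$ and to $b_i$. The weights are independent and uniform on the intervals given below. Put $c_i=2^{-i-1}$.

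For a sign pattern $\tau=(\tau_0,\dots,\tau_{k-1})\in\{-1,1\}^k$, define $D_k=0$ and $D_i=\tau_i(D_{i+1}+c_i)$. Backward induction gives $|D_i|\le2^{-i}-2^{-k}$. Hence, for $i<k$,

$$\tau_iD_i\ge2^{-k},\qquad D_{i+1}=|D_i|-c_i,\qquad |D_i|<1 .$$

For every $\tau$, we find a level $\mu>0$ at which the only optimal successor of $a_{i+1}$ is $a_i$ if $\tau_i=1$, and $b_i$ if $\tau_i=-1$. By Theorem 1, this proves the claim.

*First game.* Let $\eta=2^{-k}/(100k)$ and use the uniform discount factor $\lambda=1-\eta$. The loop of $a_0$ has its weight in $[-2\eta,-\eta]$, and the loop of $b_0$ in $[\eta,2\eta]$. The edges leaving $a_{i+1}$ have weights in $[-c_i,-c_i+\eta]$, and those leaving $b_{i+1}$ in $[0,\eta]$.

Write $d_i=x_\mu(a_i)-x_\mu(b_i)$. We have $d_0\le-2$ at $\mu=0$ and $d_0\ge1$ at $\mu=5\eta$. Choose $\mu\in(0,5\eta)$ with $d_0=D_0$. At this level, the weights in $w+\mu p$ of the edges leaving $a_{i+1}$ and $b_{i+1}$ are within $6\eta$ of $-c_i$ and $0$, respectively. So $d_{i+1}$ is within $12\eta$ of $\lambda|d_i|-c_i$, and induction gives $|d_i-D_i|\le13i\eta$.

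It follows that $\lambda\tau_id_i\ge0.8\cdot2^{-k}>12\eta$. This exceeds the difference between the weights of the two edges of $a_{i+1}$, and forces the required successor.

*Second game.* Let $\delta=4^{-k}/2000$. The two loops have discount factor $1-\delta$. The edges leaving $a_{i+1}$ have discount factor $\frac12\exp(-c_i)$, and those leaving $b_{i+1}$ have $\frac12$. The loop of $b_0$ has its weight in $[0.9,1]$, and all other weights lie in $[0,0.1]$.

As $\mu$ grows from $0$, the ratio $x_\mu(a_0)/x_\mu(b_0)$ starts at most at $\frac19$. It tends to infinity as $x_\mu(b_0)$ approaches $0$, which happens at a level of at most $2$. Choose $\mu\in(0,2)$ at which both values are positive and the ratio is $\exp(D_0)$. Since $\frac12\le|p_e|\le1$, we have $2x_\mu(a_0)+x_\mu(b_0)\ge0.9/\delta$. So both values are at least $0.1/\delta$.

Starting from $A_0=x_\mu(a_0)$ and $B_0=x_\mu(b_0)$, define

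$$A_{i+1}=\tfrac12\exp(-c_i)\max\{A_i,B_i\},\qquad B_{i+1}=\tfrac12\min\{A_i,B_i\}.$$

Then $\ln(A_i/B_i)=D_i$ and $A_i,B_i\ge2^{-k}/(30\delta)$. Thus $\tau_i(A_i-B_i)\ge4^{-k}/(30\delta)>66$ for $i<k$.

Outside the loops, the weights in $w+\mu p$ have absolute value at most $3$, and the discount factors are at most $\frac12$. By induction, $x_\mu(a_i)$ and $x_\mu(b_i)$ are within $6$ of $A_i$ and $B_i$. Hence $\tau_i\big(x_\mu(a_i)-x_\mu(b_i)\big)>54$. The two edges of $a_{i+1}$ have a common discount factor above $\frac14$, and their weights differ by at most $6$. The required successor is again forced. ∎

## 6 Discussion

Objective improvement has a simple inner point form that keeps its fixed constraints and its symmetry. With a uniform discount factor, this form has polynomial smoothed complexity on every graph, however long the horizon is. The random offset factors were introduced in [8] to prevent stalling. They also make the central path short in expectation down to any inverse polynomial level, for arbitrary weights in $[-1,1]$.

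Theorems 2 and 3 are not tied to this path. They apply to any method that tracks co-optimal strategies along bounded segments whose directions are fixed independently of the noise. For example, the insertion procedure of Section 4 can be run directly on $(1,\varphi)$-smooth weights. It does not stay inside $H$, but by Theorem 2 it also needs only $O(m^3n\kappa^2\varphi^2)$ switches in expectation.

Several questions remain. The dependence on $\varphi$ lies between the nearly linear growth in Theorem 5 and the quadratic bound of Theorem 4. Corollary 3 counts linear programs, and does not bound the base changes of a simplex implementation. Our proof also relies on deterministic moves, since it uses that a play either reaches the absorbing vertex within $n$ steps or never does. For stochastic games, policy iteration can be superpolynomial even after perturbation [5].

Finally, Theorem 5 shows that following this central path piece by piece cannot be polynomial in the worst case. It leaves open whether a path-following method that adapts its offset factors during the run can be.
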